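# Control graphs and the gap between weak and strong coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda and Zaffalon used coherence graphs to determine when the separate coherence of a collection of conditional lower previsions implies its weak, or its strong, coherence, whatever the numbers involved. We study the remaining implication, from weak to strong coherence. On finite spaces with at least three values per variable, it holds exactly when the graph is acyclic and no two lower previsions share both a conditioning and a conditioned variable. When all spaces are infinite, it holds exactly when the lower previsions that have conditioning variables form a graph of type A1. For binary variables, deciding whether it holds is coNP-hard.

We also measure the gap between the two notions, for a fixed graph not of type A1 and variables with $q$ values. The gap is governed by a second graph, which we call the *control graph*. If this graph is acyclic, the number of preassigned weak coherence tests needed to decide coherence is $\Theta(q^k)$, for an explicit $k$. Otherwise it is $2^{\Omega(q)}$. The same condition determines whether every coherent linear collection is represented by a number of joint mass functions bounded independently of $q$.

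**Keywords.** Weak and strong coherence, conditional lower previsions, coherence graph, zero-layers, lower bounds.

## 1 Introduction

Suppose that three experts assess a variable $Y$, each in the light of two out of three covariates:

$$\underline P_1(Y|X_1,X_2),\qquad \underline P_2(Y|X_2,X_3),\qquad \underline P_3(Y|X_3,X_1).$$

We should like to know whether their assessments are coherent in the sense of Walley [12].

A convenient first step is to check *weak* coherence. Miranda and Zaffalon [9, Theorem 1] showed that this amounts to finding one joint lower prevision that is coherent with each assessment. They also asked what follows from the *template* of a collection, that is, from the lists of variables on either side of the bars. They proved that separate coherence implies weak coherence, and likewise coherence, exactly for the templates of type A1 [9, Proposition 3 and Corollary 2]; see also [10]. For other templates they split the problem into superblocks. Our three experts form a single superblock, so the splitting does not help here.

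How far, then, can the characterisation by a joint be carried towards coherence? For which templates is weak coherence enough, and when it is not, how many checks of the same kind are needed?

We make the second question precise in Section 3, after some preliminaries in Section 2. A *test* checks weak coherence within an event, and we count the tests that must be fixed in advance in order to decide coherence. The answer depends on the *control graph* of Section 4, which can be built in polynomial time. For a fixed template not of type A1, and variables with $q$ values, Section 5 proves the following dichotomy.

| Control graph | Tests needed | Joints needed for a coherent linear collection, in the worst case |
|---|---|---|
| acyclic | $\Theta(q^k)$ | at most $2^n$ |
| cyclic | $2^{\Omega(q)}$ | $\Omega(q)$ |

Here $n$ is the number of variables, and $k$ is the largest number of conditioning variables common to two assessments that share a conditioned variable. Any two of our experts need $\Theta(q)$ tests. All three need exponentially many, although their coherence graph has no cycle.

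Section 6 addresses the first question. In contrast with the A1 criterion, the answer depends on the spaces. We obtain one graphical criterion for finite spaces with at least three elements, a stricter one for infinite spaces, and a hardness result for binary spaces.

The difference between the two notions goes back to Walley [12, Example 7.3.5]. On finite spaces, Miranda [8] traced it to conditioning events of probability zero. Coherence has been characterised through sequences of joints in [5, 11], and is checked by sequences of linear programs in [13]. Logical conditions that simplify the checking appear in [3, 4], and Emerson [6] studies the complexity of weak and strong compatibility for given conditional distributions. To our knowledge, none of these works classifies the templates on which the two notions agree, or bounds the gap for every template.

## 2 Coherent lower previsions

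Consider variables $X_1,\dots,X_n$ whose spaces $\mathcal X_1,\dots,\mathcal X_n$ have at least two elements each. We identify variables with their indices, and write $\mathcal X_J=\prod_{v\in J}\mathcal X_v$ and $\Omega=\mathcal X_{\{1,\dots,n\}}$.

A *template* is a list of distinct pairs $(O_j,I_j)$, $j=1,\dots,m$, of disjoint sets of variables, with $O_j\ne\emptyset$. We call $j$ a *member*, $I_j$ its *inputs* and $O_j$ its *outputs*. We put $T_v=\{j:v\in I_j\}$.

The *coherence graph* [9] has a node for each variable and each member, with arcs from the inputs of $j$ to $j$, and from $j$ to its outputs. It is of *type A1* if it is acyclic and no two members share an output.

A *cell* is a pair $c=(j,z)$ with $z\in\mathcal X_{I_j}$. Its event is $[c]=\{x\in\Omega:x_{I_j}=z\}$. When we say that a cell contains a point, or meets or lies inside a set, we refer to its event.

A *collection* assigns to each cell $c=(j,z)$ a functional $\underline P_c=\underline P_j(\cdot|z)$ on the gambles (bounded real functions) on $\mathcal X_{O_j}$. We always assume *separate coherence*: $\underline P_c$ is superadditive, positively homogeneous, and satisfies $\underline P_c(f)\ge\inf f$. The collection is *linear* if every $\underline P_c$ is additive.

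Put $G_c(f)=\mathbb 1_{[c]}\,(f(X_{O_j})-\underline P_c(f))$. A *gain carried by* a set of cells $\mathcal S$ is a gamble

$$g=\sum_{c\in\mathcal S}G_c(f_c)-G_{c_0}(f_0),$$

where $c_0\in\mathcal S$ and the gambles $f_c$ are uniformly bounded. It vanishes outside the *region* $U(\mathcal S)=\bigcup_{c\in\mathcal S}[c]$. Walley's definitions can be phrased as follows.

**Definition 1.** A collection is *weakly coherent* if $\sup g\geq0$ for every gain $g$. A *violation* is a set $\mathcal S$, together with a gain $g$ carried by it, such that $\sup_{[c]}g<0$ for all $c\in\mathcal S$. The collection is *coherent* if it has no violation.

On finite spaces we shall write a gain as

$$g=\sum_{c=(j,z)\in\mathcal S}\mathbb 1_{[c]}\,h_c(X_{O_j}),\qquad\text{with }\max h_c\ge0. \tag{1}$$

The inequality holds because $\underline P_c(f)-\underline P_c(f')\le\max(f-f')$. Restricting the sum to a non-empty $\mathcal S'\subseteq\mathcal S$ gives a gain $g_{\mathcal S'}$ carried by $\mathcal S'$: if $c_0$ is dropped, take $f_0=0$ on another cell.

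## 3 Tests and traps

**Definition 2.** Let the spaces be finite and let $E\subseteq\Omega$ be non-empty. A collection *passes the test* $E$ if $\max_E g\ge0$ for every gain carried by cells inside $E$. A family of tests is *complete* for a template if every collection with that template that passes them all is coherent. When all spaces have $q$ elements, $\tau(q)$ denotes the least size of a complete family.

The test $\Omega$ is weak coherence. A collection fails the test $E$ exactly when it has a violation with region $E$. Hence coherent collections pass every test, and the family of all tests is complete. Applying a test to a subcollection only weakens it, so our lower bounds cover such tests too.

**Definition 3.** Consider a linear collection on finite spaces. A mass function $p$ on $\Omega$ *respects* a cell $c$ if every $G_c(f)$ has expectation zero. Equivalently, either $p([c])=0$ or Bayes's rule yields the assessment at $c$. A *representation of length $d$* is a sequence $p_1,\dots,p_d$ such that every cell has positive probability under some $p_t$, and the first such $p_t$ respects it.

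Representations correspond to the zero-layers of Coletti and Scozzafava [5]. We shall use the following standard consequence of duality.

**Lemma 1.** *If a linear collection on finite spaces passes the test $E$, then some mass function concentrated on $E$ respects all the cells inside $E$.*

*Proof.* The linear span of the gambles $G_c(f)$ with $[c]\subseteq E$ contains no gamble that is negative throughout $E$. Separate it from the open negative orthant of $\mathbb R^E$. This gives a non-zero, non-negative vector orthogonal to the span, which we normalise. ∎

Most of our examples are *deterministic*: each cell $c=(j,z)$ prescribes a value $o_c\in\mathcal X_{O_j}$, and $\underline P_c(f)=f(o_c)$. A point $x$ *breaks* $c$ if $x\in[c]$ and $x_{O_j}\neq o_c$.

**Definition 4.** A *trap* is a non-empty set $\mathcal S$ of cells, with prescribed values, such that every point of $U(\mathcal S)$ breaks some cell of $\mathcal S$.

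This is the familiar obstruction to the consistency of default rules, due to Adams [1] and to Goldszmidt and Pearl [7].

**Lemma 2.**

(a) *In a deterministic collection, every trap carries a violation.*

(b) *On finite spaces, the cells of any violation form a trap for suitable prescribed values. If the collection is deterministic, its own values will do.*

(c) *If a template admits a trap whose region is not $\Omega$, then it admits a deterministic collection that is weakly coherent but not coherent. On finite spaces, if it admits no such trap, then weak coherence implies coherence.*

*Proof.* (a) Take $f_0=0$, and let $f_c$ be $0$ at $o_c$ and $-1$ elsewhere. Then $g\le-1$ on the region.

(b) In (1), choose $o_c$ with $h_c(o_c)\ge0$. A point where $g<0$ must then break a cell of $\mathcal S$. In a deterministic collection, the given values satisfy $h_c(o_c)=0$.

(c) Take $\omega$ outside the region, and let every cell $(j,z)$ outside the trap prescribe $\omega_{O_j}$. All gains vanish at $\omega$, so the collection is weakly coherent. It is not coherent, by (a). The second statement follows from (b). ∎

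## 4 Control graphs

Two members with a common output can constrain their own inputs. If $\underline P(Y|X)$ says that $Y=X$ and $\underline P(Y|Z)$ says that $Y=0$, then together they say that $X=0$. We now record all effects of this kind.

For a non-empty set $K$ of members, put

$$I(K)=\bigcap_{j\in K}I_j,\qquad O(K)=\Big(\bigcup_{j\in K}(I_j\cup O_j)\Big)\setminus I(K).$$

Note that $O(\{j\})=O_j$ and that $O(K)$ increases with $K$.

**Definition 5.** The *clusters* are generated by two rules:

1. Every singleton is a cluster.
2. If $K$ and $K'$ are clusters with $O(K)\cap O(K')\neq\emptyset$, then $K\cup K'$ is a cluster.

The *control graph* has the variables as nodes. It has an arc $u\to v$ whenever $u\in I(K)$ and $v\in O(K)$ for some cluster $K$.

For a set $L$ of members, let $F(L)$ be the union of the sets $O(K)$ over the clusters $K\subseteq L$. The children of $u$ in the control graph are thus the elements of $F(T_u)$.

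**Lemma 3.** *Let $L$ be a set of members.*

(a) *The maximal clusters within $L$ partition $L$, and their sets $O(K)$ are pairwise disjoint.*

(b) *If $v\in F(L)$ and $v$ is not an output of any member of $L$, then $F(L\cap T_v)\cap F(L\setminus T_v)\ne\emptyset$.*

*Proof.* (a) Two maximal clusters whose sets $O(K)$ meet must coincide, since their union is a cluster. This applies in particular when they share a member.

(b) Suppose the intersection is empty. By induction on Definition 5, every cluster $K\subseteq L$ lies in $L\cap T_v$ or in $L\setminus T_v$. In the first case $v\in I(K)$, and in the second $v$ does not occur in $K$ at all. Hence $v\notin F(L)$. ∎

To find the maximal clusters within $L$, start from the singletons and merge parts whose sets $O(K)$ meet, for as long as possible. By the same kind of induction, every cluster lies in one of the final parts. The control graph can therefore be computed in polynomial time.

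A cycle in the coherence graph gives one in the control graph. The converse fails.

**Example 1.** In the template of the Introduction, the cluster $\{1,2\}$ gives the arc $X_2\to X_1$, and the cluster $\{1,3\}$ gives $X_1\to X_2$. Without the third expert, the only arcs are $X_2\to X_1$, $X_2\to X_3$ and those entering $Y$, so the control graph is acyclic. ◆

## 5 Control graphs as tools to measure the gap

All spaces in this section are finite. When some two members share an output, we put

$$k=\max\{|I_i\cap I_j|:\ i\ne j,\ O_i\cap O_j\neq\emptyset\}.$$

This number is defined whenever the control graph is acyclic and the template is not of type A1.

**Theorem 1.** *Fix a template not of type A1.*

(a) *If its control graph is acyclic, then $q^k\le\tau(q)\le\binom m2(q+1)^k$ for all $q\ge2$.*

(b) *Otherwise there is a constant $M$, depending only on the template, such that $\tau(q)\ge2^N-N-1$ for all $q\ge3M$, where $N=\lfloor q/M\rfloor-1$.*

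**Theorem 2.** *Fix a template.*

(a) *If its control graph is acyclic, every coherent linear collection on finite spaces has a representation of length at most $2^n$.*

(b) *Otherwise, with $M$ and $N$ as above and for all $q\geq 3M$, some coherent deterministic collection on spaces of size $q$ has no representation shorter than $N$.*

The idea is as follows. Without a cycle, we can repair a point one cluster at a time, and this confines minimal violations to cylinders. With a cycle, we can make the values of the variables depend on one another in long chains.

### 5.1 Acyclic control graphs

When the control graph is acyclic, we number the variables so that all arcs go upwards. We list the maximal clusters $K_1,K_2,\dots$ within any set of members by increasing $\min O(K_a)$. Every element of $I(K_a)$ is smaller than $\min O(K_a)$, so Lemma 3(a) gives

$$O(K_b)\cap\big(I(K_a)\cup O(K_a)\big)=\emptyset\qquad\text{for }a<b. \tag{2}$$

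Moreover, if $K_a\subseteq T_v$, then all elements of $O(K_a)$ exceed $v$.

**Proposition 1.** *If the control graph is acyclic, every incoherent collection fails a test $\{x:x_S=s\}$, where $S\subseteq I_i\cap I_j$ for two distinct members $i,j$ that share an output.*

*Proof.* Take a violation $(\mathcal S,g)$ with as few cells as possible, and let $U$ be its region. Let $S$ be the set of variables that are constant on $U$, let $s$ be their values, and put $E=\{x:x_S=s\}$. We first show that $U=E$.

Suppose that $\omega\in E\setminus U$. Choose $x\in U$ agreeing with $\omega$ on the longest possible initial segment of the variables, and let $v$ be the first variable on which they differ. Then $v\notin S$. Let $D$ be the set of points agreeing with $x$ on $1,\dots,v$.

Every cell of $\mathcal S$ that meets $D$ belongs to a member of $T_v$. Otherwise we could take a point of $D$ in that cell and change its $v$-th coordinate to $\omega_v$ without leaving the cell, contrary to the choice of $x$.

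Let $K_1,K_2,\dots$ be the maximal clusters within $T_v$. Starting from $y=x$, we treat them in turn. At step $a$, let $\mathcal S_a$ consist of the cells of $\mathcal S$ that belong to members of $K_a$ and agree with the current $y$ on $I(K_a)$. These cells all fix $X_v=x_v$. Since $v\notin S$, we have $\mathcal S_a\ne\mathcal S$.

If $\mathcal S_a$ is empty, do nothing. Otherwise minimality gives $y'\in U(\mathcal S_a)$ with $g_{\mathcal S_a}(y')\ge0$. Copy the coordinates of $y'$ in $O(K_a)$ into $y$. The two points now agree on $I(K_a)\cup O(K_a)$, so $y\in U(\mathcal S_a)$ and $g_{\mathcal S_a}(y)\ge0$. By (2), later steps do not change these coordinates.

The final point lies in $D\cap U$, and every cell of $\mathcal S$ containing it belongs to exactly one $\mathcal S_a$. Thus $g(y)\ge0$, a contradiction. So $U=E$.

Let $L$ be the set of members that have a cell in $\mathcal S$. These cells lie inside $E$, so $S\subseteq I_j$ for every $j\in L$. It remains to show that two members of $L$ share an output.

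If none did, the clusters within $L$ would be singletons. Start from a point of $U$ and treat these members in the order of (2). Whenever the current cell $c$ of the member belongs to $\mathcal S$, reset its outputs to a maximiser of $h_c$. We end at a point of $U$ where $g\ge0$, again a contradiction. ∎

The matching lower bound does not need acyclicity.

**Proposition 2.** *Let distinct members $i,j$ share an output $w$, and let $E=\{x:x_{I_i\cap I_j}=s\}$. Some deterministic collection fails the test $E$ and passes every test not contained in $E$.*

*Proof.* Order $\Omega$ linearly, with the points of $E$ last. Each cell not inside $E$ prescribes the outputs of its first point. Inside $E$, the cells of $i$ all prescribe one value for $X_w$, and those of $j$ another. The remaining choices are arbitrary. The cells of $i$ and $j$ inside $E$ form a trap with region $E$.

Suppose that the region of a trap is not contained in $E$. Its first point lies outside $E$, and is the first point of every cell of the trap that contains it. It therefore breaks none of them, which is impossible. Lemma 2 completes the proof. ∎

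*Proof of Theorem 1(a).* The tests of Proposition 1 form a complete family, and each pair of members contributes at most $(q+1)^k$ of them. Conversely, apply Proposition 2 to a pair attaining $k$. A complete family must contain a non-empty subset of each of $q^k$ disjoint events. ∎

*Proof of Theorem 2(a).* Let $K$ be a cluster and $s\in\mathcal X_{I(K)}$. Apply Lemma 1 to the event $\{x_{I(K)}=s\}$, and let $p_K(\cdot|s)$ be the marginal on $O(K)$ of the resulting mass function.

Let $D$ be obtained by fixing the values of the variables $1,\dots,v$, and let $K_1,K_2,\dots$ be the maximal clusters within $T_v$. Start from a point of $D$, and successively redraw the coordinates in $O(K_a)$ from $p_{K_a}(\cdot|x_{I(K_a)})$. The law $p_D$ of the final point is concentrated on $D$. By (2), it respects all the cells of members of $T_v$.

Now define $p_t$ recursively. Among the mass functions that respect every cell having probability zero under all of $p_1,\dots,p_{t-1}$, choose one with the largest support $Z_t$. These mass functions form a convex set, which is non-empty by Lemma 1, so a largest support exists. We claim that, for $0\le v\le n$:

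> If $\omega\in Z_t$, then $Z_{t+2^{n-v}-1}$ contains every point agreeing with $\omega$ on $1,\dots,v$.

This is trivial for $v=n$. Assume it for some $v\geq1$, and put $t'=t+2^{n-v}-1$. Let $y$ agree with $\omega$ on $1,\dots,v-1$, and let $D$ be the set of points agreeing with $y$ on $1,\dots,v$.

If a cell of a member outside $T_v$ meets $D$, it also contains a point agreeing with $\omega$ on $1,\dots,v$. It therefore has positive probability under $p_{t'}$. Hence $p_D$ is eligible at time $t'+1$, and $Z_{t'+1}$ meets $D$. A second use of the hypothesis gives $y\in Z_{t+2^{n-v+1}-1}$, which proves the claim for $v-1$.

Taking $v=0$ and $t=1$ yields $Z_{2^n}=\Omega$. Thus $p_1,\dots,p_{2^n}$ is a representation. ∎

### 5.2 Cyclic control graphs

The clusters along a cycle may overlap, and the members outside them must also receive assessments. The next lemma lets us handle all members at once.

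Let $B=B_1\times\dots\times B_n$ be finite, and let $\prec$ be a linear order on it. A point $b$ *follows* a member $j$ under $\prec$ if it agrees on $O_j$ with the first point of $\{b':b'_{I_j}=b_{I_j}\}$. It follows a set of members if it follows each of them.

**Lemma 4.** *For every non-empty finite set $C$ of colours, there are a non-empty finite product $B$ and linear orders $\prec_\alpha$ on it, $\alpha\in C$, with the following property. If $\alpha\ne\beta$ and $F(L)\cap F(L')\neq\emptyset$, then no point follows both $L$ under $\prec_\alpha$ and $L'$ under $\prec_\beta$.*

*Proof.* We obtain the property for $|L|,|L'|\le d$, by induction on $d$. For $d=0$ a one-point space works. Suppose that $B$ and its orders work for $d-1$.

For each variable $v$, let $B^v=C\times B$. The new coordinate, called the *tag*, counts as part of the value of $v$. Define $\prec^v_\alpha$ by first comparing tags, in an order that begins with $\alpha$. Points with the same tag $\beta$ are compared by $\prec_\beta$.

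Suppose that $|L|\le d$, that $v\in F(L)$, and that $(\beta,b)$ follows $L$ under $\prec_\alpha^v$. We show that $\beta=\alpha$.

The first point agreeing with $(\beta,b)$ on $I_j$ has tag $\beta$ if $v\in I_j$, and tag $\alpha$ otherwise. This settles the case where $v$ is an output of a member of $L$. It also shows that $b$ follows $L\cap T_v$ under $\prec_\beta$, and $L\setminus T_v$ under $\prec_\alpha$. In the remaining case Lemma 3(b) applies. Both subsets are then non-empty, so both have at most $d-1$ members, and the induction hypothesis gives $\beta=\alpha$.

Finally, take the product of $B^1,\dots,B^n$, variable by variable. For each $\alpha$, order it by the lexicographic product of $\prec^1_\alpha,\dots,\prec^n_\alpha$. The first point of a product set is the tuple of the first points of its factors, so following a member means following it in every factor. If $v\in F(L)\cap F(L')$, a point following $L$ under colour $\alpha$ and $L'$ under colour $\beta$ has its tag in $B^v$ equal to both $\alpha$ and $\beta$. ∎

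Choose a shortest cycle $u_1\to\dots\to u_r\to u_1$ of the control graph, with indices read modulo $r$. There are no loops, so $r\ge2$. Choose clusters $K_i$ with $u_i\in I(K_i)$ and $u_{i+1}\in O(K_i)$. No other variable of the cycle occurs in $I(K_i)\cup O(K_i)$, since it would give a shorter cycle.

Apply Lemma 4 with $C=\{0,\dots,r\}$. Put $M=\max_v|B_v|$ and $N=\lfloor q/M\rfloor-1$, where $q\ge 3M$. Fix surjections

$$\mathcal X_{u_i}\to\{0,\dots,N\}\times B_{u_i},\qquad \mathcal X_v\to B_v\ \text{ for the other variables}.$$

Each $x\in\Omega$ thereby receives labels $a_1(x),\dots,a_r(x)$ and a point $b(x)\in B$.

A *token* at position $i$ is a pair $(i,a)$ with $1\le a\le N$. The *pattern* of $x$ is the set of tokens $(i,a_i(x))$ with $a_i(x)\neq0$. The pattern of a cell $(j,z)$ is defined in the same way, using only the positions $i$ with $u_i\in I_j$. We write $\Omega_\delta$ for the set of points with pattern $\delta$.

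Our collections depend on a set of *active* tokens. Each active token $t$ has a *successor* $t^+$ at the next position. We require that taking successors $r$ times never returns a token to itself. Given these data, we proceed in three steps.

1. A pattern $\{t,t^+\}$, with $t$ active at position $i$, has colour $i$. All other patterns have colour $0$. The requirement above makes this unambiguous, even for $r=2$. If $\delta$ has colour $\alpha$, order $\Omega_\delta$ linearly by applying $\prec_\alpha$ to $b(x)$, with ties resolved arbitrarily.
2. The *target* of a cell $(j,z)$ is its pattern, with one exception. If the pattern is $\{t\}$, with $t$ active at position $i$, and $u_{i+1}\notin I_j$, then the target is $\{t,t^+\}$.
3. A cell $c$ with target $\delta$ prescribes the outputs of the first point of the non-empty set $[c]\cap\Omega_\delta$.

Outside $I_j$, labels and $B$-coordinates can be chosen independently. Consequently:

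$(*)$ If $x$ lies in a cell of $j$ and does not break it, then $b(x)$ follows $j$ under $\prec_\alpha$, where $\alpha$ is the colour of the cell's target.

**Lemma 5.** *If the pattern of $x$ contains an active token $t$, and $x$ breaks no cell whose pattern contains $t$, then the pattern of $x$ contains $t^+$.*

*Proof.* Let $t$ be at position $i$, and put $v=u_{i+1}$. Consider the cells containing $x$ that belong to members of $K_i$. Their patterns contain $t$, so $x$ breaks none of them.

Those belonging to $K_i\setminus T_v$ have pattern $\{t\}$ and target $\{t,t^+\}$, of colour $i$. If $v$ is an output of a member of $K_i$, the conclusion follows at once.

Otherwise, suppose that $t^+$ is absent. The cells belonging to $K_i\cap T_v$ have a common target, namely the pattern of $x$ restricted to positions $i$ and $i+1$. It contains $t$ but not $t^+$, so its colour is not $i$. By $(*)$, the point $b(x)$ follows $K_i\cap T_v$ and $K_i\setminus T_v$ under different colours. This contradicts Lemmas 3(b) and 4. ∎

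**Lemma 6.** *Let $\mathcal S$ be a trap of this collection, and let $R$ be the set of tokens $t$ such that some cell of $\mathcal S$ has pattern $\{t\}$. Then no cell of $\mathcal S$ has empty pattern. Moreover, $R$ is non-empty, consists of active tokens, and is closed under successors.*

*Proof.* Let $\delta$ be the target of a cell of $\mathcal S$. Take the first point of $\Omega_\delta$ that lies in a cell of $\mathcal S$ with target $\delta$. It breaks no such cell. Hence it lies in a cell $c'\in\mathcal S$ with a different target. The pattern of $c'$ is a subset of $\delta$.

This is impossible for $\delta=\emptyset$, which proves the first statement. If a cell of $\mathcal S$ has a pattern $\delta$ with at least two tokens, then $c'$ has a strictly smaller pattern. So $R\neq\emptyset$.

Take a cell of $\mathcal S$ with pattern $\{t\}$, where $t$ is at position $i$. If its target is $\{t\}$, then the corresponding $c'$ has pattern $\{t\}$ and another target. In either case $t$ is active, and $\delta=\{t,t^+\}$ is the target of a cell of $\mathcal S$.

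For this $\delta$, the pattern of $c'$ is neither $\emptyset$ nor $\delta$. If it were $\{t\}$, then $u_{i+1}$ would not be an input of $c'$, because $c'$ meets $\Omega_\delta$. Its target would then be $\delta$. So its pattern is $\{t^+\}$. ∎

*Proof of Theorem 1(b).* For each $A\subseteq\{1,\dots,N\}$ with $|A|\ge2$, choose a permutation $\sigma$ of $A$ consisting of a single cycle. Make the tokens $(i,a)$ with $a\in A$ active, and put

$$(i,a)^+=(i+1,a)\ \text{ for } i<r,\qquad (r,a)^+=(1,\sigma(a)).$$

The cells whose patterns contain an active token form a trap. Indeed, by Lemma 5, a point of their region that broke none of them would contain both $(i,a)$ and $(i,\sigma(a))$ for some $i$ and $a$. These are different tokens at the same position. So the collection is incoherent.

Let $E$ be any test that it fails. By Lemma 2(b), $E$ is the region of a trap. The active tokens form a single cycle under the successor map, so Lemma 6 shows that $E$ meets $\Omega_{\{t\}}$ exactly when $t$ is active. The sets $\Omega_{\{t\}}$ do not depend on $A$, and therefore $E$ determines $A$. A complete family needs a different test for each of the $2^N-N-1$ choices of $A$. ∎

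*Proof of Theorem 2(b).* List all the tokens as $t_1,\dots,t_{rN}$, in the order $(1,1),\dots,(r,1),(1,2),\dots,(r,N)$. Make all but the last active, with $t_l^+=t_{l+1}$. No non-empty set of active tokens is closed under successors. By Lemmas 6 and 2(b), the collection is coherent.

Let $p_1,\dots,p_d$ be a representation. Let $\rho_l$ be the first index whose mass function has in its support a point containing $t_l$. This index exists because $t_l$ occurs in the pattern of some cell.

Fix $l\le r(N-1)$, and suppose that $\rho_{l+1},\dots,\rho_{l+r-1}$ are all at least $\rho_l$. Then $p_{\rho_l}$ respects every cell whose pattern contains one of $t_l,\dots,t_{l+r-1}$, so no point of its support breaks such a cell. By Lemma 5, a point of its support that contains $t_l$ also contains $t_{l+r}$. This is impossible, as the two tokens have the same position.

Thus $\rho_{l'}<\rho_l$ for some $l'$ with $l<l'<l+r$. Starting from $l=1$, we can repeat this step $N-1$ times. Hence $d\ge N$. ∎

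**Remark 1.** These rates cannot be improved for all templates with a cyclic control graph. If each member has one input, there are $mq$ cells. The unions of cells then form a complete family of at most $2^{mq}$ tests, and any representation can be pruned to length at most $mq$. ◆

## 6 When weak coherence implies coherence

We say that *weak coherence suffices* for a template, on given spaces, if every weakly coherent collection with that template is coherent.

**Theorem 3.** *Let all spaces be finite, with at least three elements. Weak coherence suffices if and only if the coherence graph is acyclic and no two members share both an input and an output. The condition is sufficient on all finite spaces.*

*Proof.* Assume the condition. By induction, every cluster $K$ with more than one member contains two members that share an output. Hence $I(K)=\emptyset$. Only singletons contribute arcs, so the control graph is acyclic. By Proposition 1, an incoherent collection fails the test $\Omega$.

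If two members share an input and an output, the event $E$ of Proposition 2 is not $\Omega$. The collection constructed there is weakly coherent but not coherent.

Finally, suppose that the coherence graph has a cycle $u_1\to j_1\to u_2\to\dots\to u_r\to j_r\to u_1$. Call three elements of each space $0,1,2$. Take the cells of each $j_i$ in which $X_{u_i}\in\{1,2\}$. For $i<r$, let them prescribe the same value for $X_{u_{i+1}}$. For $i=r$, let them prescribe the other element of $\{1,2\}$ for $X_{u_1}$. They form a trap whose region omits the zero point, and Lemma 2(c) applies. ∎

The condition allows any number of overlapping marginals, and also templates such as $\{\underline P(Y|X),\underline P(Y|Z)\}$. The latter is lost on infinite spaces.

**Theorem 4.** *Let all spaces be infinite. Weak coherence suffices if and only if the members with $I_j\neq\emptyset$ form a template of type A1.*

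*Proof.* Assume the condition. On arbitrary spaces, separately coherent collections of type A1 are coherent [9, Proposition 3]. Any violation must therefore use the cell of a member without inputs. The event of that cell is $\Omega$, so weak coherence fails.

Now suppose that the condition fails. If the graph has a cycle, the trap in the preceding proof applies unchanged. Otherwise, number the variables so that the inputs of each member precede its outputs. There are distinct members $i,j$ with a common output $v$, and with inputs $a\in I_i$ and $b\in I_j$, possibly equal.

Regard $\mathbb N=\{0,1,\dots\}$ as a subset of every space. Put $\varepsilon(t)=1/(t+3)$ on $\mathbb N$, and $\varepsilon=1/3$ elsewhere. Give each variable $w$ a linear prevision $\mu_w$, as follows:

- for $a$ and $b$, the limit along a free ultrafilter on $\mathbb N$;
- for $v$, the uniform distribution on $\{0,1\}$;
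- for the others, a point mass.

Let $\mu_J$ apply the previsions $\mu_w$, $w\in J$, from the highest variable to the lowest. Put $\mu=\mu_{\{1,\dots,n\}}$ and $Q_h(f|z)=\mu_{O_h}(f(\cdot,z))$. Since inputs precede outputs,

$$\mu\big(f-Q_h(f|X_{I_h})\big)=0$$

for every member $h$ and every gamble $f$ on $\mathcal X_{O_h\cup I_h}$.

Define $P_i(\cdot|z)$ as $Q_i(\cdot|z)$, but with the probability of $X_v=1$ changed to $\frac12+\varepsilon(z_a)$. Define $P_j(\cdot|z)$ likewise, with $\frac12-\varepsilon(z_b)$. Let $P_h=Q_h$ for the other members.

The two changes are bounded by $2\varepsilon(X_a)\sup|f|$ and $2\varepsilon(X_b)\sup|f|$, and $\mu$ vanishes on both bounds. Hence $\mu(g)=0$ for every gain $g$, and the collection is weakly coherent.

Now use the gamble $\mathbb 1_{X_v=1}$ in every cell of $i$, its negative in every cell of $j$, and $f_0=0$. The gain is $-\varepsilon(X_a)-\varepsilon(X_b)$. Its supremum on each of these cells is negative, so the collection is not coherent. ∎

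With binary variables, some cycles are harmless.

**Example 2.** Weak coherence suffices for $\{\underline P(Y|X),\underline P(X|Y)\}$ when $X$ and $Y$ are binary. After relabelling, a trap whose region is not $\Omega$ omits $(0,0)$. It can then use only the cells $X=1$ and $Y=1$. If one of its cells prescribes $0$, then $(1,0)$ or $(0,1)$ lies in its region and breaks none of its cells. Otherwise the same holds for $(1,1)$. So there is no such trap. ◆

Unless P = NP, no polynomial-time criterion tells the harmless graphs from the others.

**Theorem 5.** *Deciding whether weak coherence suffices for a template on binary spaces is coNP-hard. This remains so when every member involves at most five variables, and every variable is an input of exactly one member and an output of exactly one member.*

The reduction asks for a cycle whose arcs can be removed without destroying strong connectivity. It is in the spirit of the hardness results on arc-disjoint subdigraphs in [2], but does not use them.

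*Proof.* Let $\Phi$ be a 3-CNF formula in $\xi_1,\dots,\xi_\nu$. We assume that every $\xi_i$ occurs, and that each clause has three distinct literals. We build a digraph.

Take vertices $s_i,t_i$ for each $i$, and one vertex for each occurrence of a literal in a clause. For each of the two literals of $\xi_i$, draw a path from $s_i$ to $t_i$ through its occurrences. Add the arcs $t_i\to s_{i+1}$, cyclically. Call all these arcs *tracks*.

A *relay* from $w$ to $w'$ is a new vertex with one arc from $w$ and one arc to $w'$. Add relays from $s_i$ to $t_i$ and from $t_i$ to $s_{i+1}$, for every $i$. These form the *main ring*. Also join the three occurrences in each clause into a ring, using three relays.

The digraph has no loops or parallel arcs. Its arcs are our binary variables. Its vertices are the members, with entering arcs as inputs and leaving arcs as outputs. The stated restrictions hold. By Lemma 2(c), it is enough to show that $\Phi$ is satisfiable if and only if there is a trap whose region is not $\Omega$.

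*Suppose that $\Phi$ has a satisfying assignment.* Let $Z$ be the cycle of tracks that uses the paths of the false literals. Call all the other arcs *carriers*. The carriers form a strongly connected digraph on all the vertices. Indeed, each clause ring meets the path of a true literal, and that path starts and ends on the main ring.

Take all the cells in which some carrier input equals $1$. Let them prescribe $1$ on every carrier output. At vertices of $Z$, let them also copy the value along $Z$, except that $s_1$ negates it.

A point of the region that breaks none of these cells has all carriers equal to $1$, by strong connectivity. It then obeys all the rules along $Z$, which is impossible. So we have a trap, and its region omits the zero point.

*Suppose that $\Phi$ is unsatisfiable*, and that $\mathcal S$ is a trap with region $U\ne\Omega$. Relabel values so that the zero point is outside $U$. Then no cell with all inputs zero belongs to $\mathcal S$.

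We first show that the all-ones point lies in $U$. Otherwise no cell whose inputs are all equal belongs to $\mathcal S$. Take a cell of $\mathcal S$, at a vertex $w$, and give the arcs at $w$ the input values and prescribed values of that cell. Every other vertex has at most one input coming from $w$, so we can make all its inputs equal. The resulting point lies in $U$ and breaks no cell of $\mathcal S$, a contradiction.

Let every cell outside $\mathcal S$ prescribe all ones. Fix the arc leaving each relay at the value that the relay prescribes for input $1$. No relay cell in $\mathcal S$ can then be broken. Every other vertex now computes its outputs from its track inputs. Going once round the tracks defines a map $\varphi:\{0,1\}\to\{0,1\}$ on the value of the arc $t_\nu\to s_1$.

A fixed point of $\varphi$ would give a point $x$ that breaks no cell of $\mathcal S$, so that $x\notin U$. All cells containing $x$ would then prescribe ones. Thus the vertices other than relays would output ones, and so in turn would the relays. This makes $x$ the all-ones point, which lies in $U$. Hence $\varphi$ has no fixed point, and in particular it is not constant.

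Call an occurrence *live* if its track output depends on its track input. Since $\varphi$ is not constant, each $\xi_i$ has a literal all of whose occurrences are live. Choose one such literal for each $i$ and make it false. As $\Phi$ is unsatisfiable, some clause has three false literals, and hence three live occurrences.

Define a point as follows. The arcs leaving the three relays of this clause keep their fixed values. At each of its three occurrences, choose the track input that produces track output $0$, and give the outputs their prescribed values. These occurrences lie on different paths, so the choices do not conflict. Set all the other arcs to $0$.

Every vertex outside the clause ring has all inputs zero, so this point breaks no cell of $\mathcal S$. The cells at the three occurrences prescribe a zero, so they belong to $\mathcal S$, and the point lies in $U$. This is a contradiction. ∎

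## 7 Discussion

Theorems 3 and 4 mark the exact range in which the existence of one pairwise coherent joint characterises coherence, for finite spaces with at least three elements and for infinite spaces. Within that range, any method that checks weak coherence also checks coherence. All our counterexamples are linear, so the criteria are the same for precise probabilities.

Outside that range, the relevant cycles are those of the control graph. Assessments with a common output can act together as an assessment about some of their inputs, and the coherence graph does not display this. If no cycle arises in this way, tests on cylinders decide coherence on finite spaces. If one does, even tests on arbitrary events must be exponentially many.

These lower bounds concern preassigned tests and the length of representations. They are not bounds on the running time of arbitrary algorithms. Theorem 2(b) does apply to adaptive procedures that produce one joint of a representation in each round.

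Three questions remain open: the precise growth rates for an individual template with a cyclic control graph, the exact complexity of the binary recognition problem, and the classification when binary, larger finite and infinite spaces occur together.

## References

[1] E. W. Adams. *The Logic of Conditionals*. Reidel, Dordrecht, 1975.

[2] J. Bang-Jensen and A. Yeo. Arc-disjoint spanning sub(di)graphs in digraphs. *Theoretical Computer Science*, 438:48–54, 2012.

[3] V. Biazzo and A. Gilio. Some results on imprecise conditional prevision assessments. In *Proceedings of ISIPTA '07*, 2007.

[4] A. Capotorti and B. Vantaggi. A simplified algorithm for inference by lower conditional probabilities. In *Proceedings of ISIPTA '01*, 2001.

[5] G. Coletti and R. Scozzafava. *Probabilistic Logic in a Coherent Setting*. Kluwer, Dordrecht, 2002.

[6] G. Emerson. On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120, 2026.

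[7] M. Goldszmidt and J. Pearl. On the consistency of defeasible databases. *Artificial Intelligence*, 52:121–149, 1991.

[8] E. Miranda. Updating coherent previsions on finite spaces. *Fuzzy Sets and Systems*, 160:1286–1307, 2009.

[9] E. Miranda and M. Zaffalon. Coherence graphs. In *Proceedings of ISIPTA '07*, 2007.

[10] E. Miranda and M. Zaffalon. Coherence graphs. *Artificial Intelligence*, 173:104–144, 2009.

[11] E. Miranda and M. Zaffalon. Natural extension as a limit of regular extensions. In *Proceedings of ISIPTA '09*, 2009.

[12] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.

[13] P. Walley, R. Pelessoni, and P. Vicig. Direct algorithms for checking consistency and making inferences from conditional probability assessments. *Journal of Statistical Planning and Inference*, 126:119–151, 2004.
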